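\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}

\title{Matrix Multiplication with $O(n^2)$ Writes\\ and $o(n^3)$ Arithmetic and IO Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fast memory of $M$ words, the classical algorithm multiplies two $n\times n$ matrices using $O(n^3/\sqrt M)$ reads and only $n^2$ writes. Strassen's recursion reads less, but Carson et al.\ proved that it cannot avoid writes. In 2022, Wu, Jiang, Shao and Xu showed that a fast algorithm can inherit the classical factor $M^{-1/2}$ in the leading term of its IO complexity. We ask whether an algorithm that beats the classical one can also inherit its quadratic number of writes.

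We show that it can. For $M\ge5$ and $n\ge26\sqrt M$, there is a straight-line program, valid over every ring, which makes at most $26n^2$ writes and improves both classical bounds, $O(n^3)$ operations and $O(n^3/\sqrt M)$ IOs, by a factor $2^{\Omega(\sqrt{\log(n/\sqrt M)})}$. To our knowledge, only constant-factor savings in IO were known with $O(n^2)$ writes. With five words of fast memory and $n^{2+\varepsilon}$ writes, $0<\varepsilon<1$, both complexities become $O(n^{3-c\sqrt\varepsilon})$ for an absolute constant $c>0$. Truncating a fixed Strassen-like recursion lowers the exponent only by $O(\varepsilon)$. For division-free programs over a field, we also show that $n^2+O(M)$ writes allow no asymptotic saving in IO. The constants in our upper bounds are far too large for practical use.
\end{abstract}

\section{Introduction}

Since Strassen's algorithm \cite{Str69}, fast matrix multiplication has been judged mainly by two costs. Arithmetic complexity counts ring operations. IO complexity counts the words moved between a fast memory of size $M$ and a slow memory. For the classical algorithm these costs are $\Theta(n^3)$ and $\Theta(n^3/\sqrt M)$ \cite{HK81}. For Strassen's recursion they are $\Theta(n^{\omega_0})$ and $\Theta(n^{\omega_0}M^{1-\omega_0/2})$ with $\omega_0=\log_27$ \cite{BDHS}.

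Wu, Jiang, Shao and Xu \cite{WJSX} reorganized the linear operations of a $\langle3,3,3;23\rangle$-algorithm and obtained an IO complexity with leading term $14n^{\log_323}M^{-1/2}$. Their dependence on $M$ is the classical one. The saving comes from products that share a factor: in a Kronecker product of rotated copies of the algorithm, such products assemble into classical matrix products (see also \cite{KMW}).

The classical algorithm has a second advantage. It accumulates each entry of the result in fast memory and writes it once, so it makes $n^2$ writes however small $M$ is. This matters for non-volatile memories, where a write costs more than a read \cite{Carson,BFGGS}. The result of \cite{WJSX} suggests asking whether this advantage can be inherited too:
\begin{quote}
\emph{Can two $n\times n$ matrices be multiplied with $O(n^2)$ writes and $o(n^3/\sqrt M)$ reads?}
\end{quote}
For constant $M$, this asks for an $o(n^3)$ algorithm that stores only $O(n^2)$ values during its whole execution.

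\subsection{Previous Research}

Carson et al.\ \cite{Carson} and Blelloch et al.\ \cite{BFGGS} record the bound of $O(n^3/\sqrt M)$ reads and $O(n^2)$ writes for the blocked classical algorithm. Carson et al.\ also prove that Strassen's recursion cannot be write-avoiding: it needs $\Omega(n^{\omega_0}M^{1-\omega_0/2})$ writes. Their proof relies on each intermediate value being used a bounded number of times. Blelloch and Gu \cite{BG} trade reads against writes in cache-oblivious algorithms. The schedules of Boyer et al.\ \cite{BDPZ} run Strassen--Winograd in little space, but they overwrite that space many times.

The usual way to limit the writes of a fast algorithm is to stop the recursion early and finish classically (see \cite{DeS} for the IO complexity of such hybrids). Take $k$ levels of an $\langle n_0,n_0,n_0;t\rangle$-algorithm with exponent $\omega_0=\log_{n_0}t$, and put $K=(t/n_0^2)^k$. This makes $O(Kn^2)$ writes and divides the classical number of reads by $K^{(3-\omega_0)/(\omega_0-2)}$. With the recent bound $\omega\le9/4$ over $\mathbb C$ \cite{OAI}, the saving approaches $K^3$. For constant $K$ it is only a constant. One can also use a fast algorithm on blocks that fit in fast memory. This saves arithmetic when $M$ is large, but it saves no reads.

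Karstadt and Schwartz \cite{KS} change the bases of the inputs and the output to make the bilinear phase sparser, and \cite{WJSX} uses the same transformations. Beniamini and Schwartz \cite{BS} allow transformations into larger spaces. Applied recursively, these enlarge the data by a polynomial factor.

\subsection{Our Contribution}

We answer the question affirmatively. Our transformations enlarge the data by a constant factor, and the bilinear phase between them writes nothing except its results.

We use straight-line programs in the two-level memory model of Section~\ref{sec:prelim}. As in \cite{HK81,BDHS,WJSX}, only ring elements are counted, and computing addresses is free. Logarithms are to base $2$ unless indicated.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $M\ge5$ and $26\le K\le n/\sqrt M$, and put
\[
\Gamma=2^{\,c\sqrt{\log K\cdot\log(n/\sqrt M)}}.
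\]
There is a straight-line program with fast memory $M$ that multiplies two $n\times n$ matrices over any ring with at most $Kn^2$ writes, IO complexity $O\bigl(n^3/(\Gamma\sqrt M)\bigr)$ and arithmetic complexity $O(n^3/\Gamma)$. The implied constants are absolute.
\end{theorem}

Taking $M=5$, with $K=26$ or $K=n^\varepsilon$, gives the following.

\begin{corollary}\label{cor:five}
For large $n$, five words of fast memory suffice to multiply $n\times n$ matrices with
\begin{enumerate}
\item[(a)] at most $26n^2$ writes and $n^3/2^{\Omega(\sqrt{\log n})}$ reads and arithmetic operations;
\item[(b)] at most $n^{2+\varepsilon}$ writes and $O(n^{3-c\sqrt\varepsilon})$ reads and arithmetic operations, for any fixed $0<\varepsilon<1$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} compares these bounds with the earlier ones. For small $\varepsilon$, the exponent in (b) is below the value $3-3\varepsilon$ approached by hybrids based on $\omega\le9/4$. There is no conflict with \cite{Carson}, since our program reuses stored values an unbounded number of times. The same saving with $O(n^2)$ writes holds for LU factorization without pivoting (Corollary~\ref{cor:lu}).

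\begin{table}[t]
\centering\small
\caption{Writes and IO complexity, with $\nu=n/\sqrt M$}\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm & Writes & IO complexity\\
\midrule
Classical \cite{Carson,BFGGS} & $n^2$ & $\Theta(n^3M^{-1/2})$\\[2pt]
Strassen \cite{BDHS,Carson} & $\Theta(\nu^{\log 7}M)$ & $\Theta(\nu^{\log 7}M)$\\[2pt]
Hybrid with exponent $\omega_0$ & $O(Kn^2)$ & $O(n^3M^{-1/2}K^{-(3-\omega_0)/(\omega_0-2)}+Kn^2)$\\[2pt]
Theorem~\ref{thm:main}, $K=26$ & $\le26n^2$ & $O(n^3M^{-1/2}\,2^{-c\sqrt{\log\nu}})$\\[2pt]
Theorem~\ref{thm:main}, $26\le K\le\nu$ & $\le Kn^2$ & $O(n^3M^{-1/2}\,2^{-c\sqrt{\log K\log\nu}})$\\
\bottomrule
\end{tabular}
\end{table}

Some enlargement of the data is necessary. The next theorem shows that $n^2+O(M)$ writes do not suffice, even if square basis transformations as in \cite{KS,WJSX} are performed for free.

\begin{theorem}\label{thm:lower}
Let $\eta$ be an invertible linear map on $n\times n$ matrices over a field, and let the entries of $A$ and $B$ be indeterminates. Suppose that slow memory initially holds any collection of linear forms in these entries. Consider a division-free straight-line program, with arbitrary field constants, that writes all entries of $\eta(AB)$ and makes at most $n^2+s$ writes in total. If $5(M+s)\le n^2$, then it makes at least $n^3/(4\sqrt{M+s})$ reads.
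\end{theorem}

The constant $c$ that we obtain is tiny. We do not know whether $O(n^{3-\delta})$ operations, for some $\delta>0$, are possible with $O(n^2)$ writes and constant $M$. Nor do we know how close to $1$ the coefficient $26$ can be brought.

Several ingredients have earlier sources. Lemma~\ref{lem:amp} is a form of Pan's trilinear aggregation \cite{Pan}, with cross terms removed by zeroing out as in Coppersmith and Winograd \cite{CW}. Solomonik and Bl\"aser \cite{SB} develop exact aggregations of this kind. Our gadgets compute very rectangular products, whose complexity is studied in \cite{LR,AY,Uzn,Li}. Those results do not control the number of stored values to within a constant factor, which is what we need. The overlapping sets in Lemma~\ref{lem:pack} follow the designs of Nisan and Wigderson \cite{NW} and the random formulas of Talagrand \cite{Tal}. The grading in Lemma~\ref{lem:trunc} is familiar from border rank, where unwanted terms are removed by interpolation \cite{Bini}. Interpolation would multiply the number of writes, so we remove them by a sparse correction. Theorem~\ref{thm:lower} is a variant of the standard segment and time--space arguments \cite{HK81,Abr}.

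\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and constructs the algebraic gadgets, which we call carriers. Section~\ref{sec:alg} turns a carrier into an algorithm. Section~\ref{sec:cx} counts its costs and proves Theorems~\ref{thm:main} and~\ref{thm:lower}. Section~\ref{sec:ex} describes a simple explicit case.

\section{Preliminary}\label{sec:prelim}

Let $R$ be a ring, not necessarily commutative. A word is an element of $R$. Slow memory is unbounded. It holds $A$ and $B$ at the start and must hold $AB$ at the end. Fast memory holds $M$ words. A program is a fixed sequence of instructions of three kinds. A \emph{read} copies a word from slow to fast memory. A \emph{write} copies a word in the other direction, and overwriting counts as a write. An \emph{arithmetic operation} adds, subtracts or multiplies two words of fast memory, or sets one to zero. The IO complexity is the number of reads plus the number of writes. We write $[d]=\{1,\dots,d\}$.

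\begin{definition}
A \emph{pencil} of \emph{order} $m$ and \emph{dimension} $d$ is a $d\times d$ matrix $S=S(y)$ whose entries are integer linear forms in the entries of an $m\times m$ matrix $y$. For such a form $f$, let $|f|$ be the sum of the absolute values of its coefficients. Put
\[
u(S)=\max_p\#\{q:S[p,q]\ne0\},\qquad v(S)=\max_p\sum_q\bigl|S[p,q]\bigr|.
\]
\end{definition}

The Kronecker product of two pencils is defined by $(S\otimes S')(y\otimes y')=S(y)\otimes S'(y')$ and linearity. Its order is the product of the two orders.

Suppose that the rows and columns of $S$ are indexed by strings in $[d]^j$, and let $\tau$ be an ordered set of $j$ out of $L$ positions. The \emph{placement} $S^{(\tau)}$ is the pencil, indexed by $[d]^L$, that acts as $S$ on $\tau$ and as the identity elsewhere. Thus $S^{(\tau)}[s',s]=S[s'|_\tau,s|_\tau]$ if $s$ and $s'$ agree outside $\tau$, and the entry is $0$ otherwise.

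\begin{observation}\label{obs:uv}
We have $u(S)\le v(S)$. Both $u$ and $v$ are subadditive, multiplicative under Kronecker products, and unchanged by placement.
\end{observation}

\begin{definition}
A \emph{carrier} $(S,G,\X,\Z)$ consists of
\begin{itemize}
\item a pencil $S$ of order $m$ and dimension $d$;
\item an invertible $d\times d$ matrix $G$ such that all entries of $G$ and $G^{-1}$ are $0$ or $\pm1$;
\item disjoint sets $\X,\Z\subseteq[d]$, each of size $mb$ for some integer $b\ge1$.
\end{itemize}
We require that the submatrix of $\widehat S=G^{-1}SG$ with rows $\Z$ and columns $\X$, suitably ordered, be $I_b\otimes y$. The \emph{density} and the \emph{cost} of the carrier are
\[
\rho=\frac{mb}{d},\qquad \kappa=\frac{u(S)\,v(S)}{(\rho m)^2}.
\]
\end{definition}

A carrier multiplies $y$ by $b$ vectors at once, using an encoding that is $1/\rho$ times as long as these vectors together. It will give an algorithm with $(1+1/\rho)^2n^2$ writes and about $2\kappa n^3$ reads, provided that $d$ is small compared with $n$. So we want constant density, small cost and small dimension.

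\begin{observation}\label{obs:prod}
If $(S,G,\X,\Z)$ and $(S',G',\X',\Z')$ are carriers, then so is $(S\otimes S',\,G\otimes G',\,\X\times\X',\,\Z\times\Z')$. Order, dimension, density and cost all multiply.
\end{observation}

Indeed, $(I_b\otimes y)\otimes(I_{b'}\otimes y')$ becomes $I_{bb'}\otimes(y\otimes y')$ after reordering rows and columns. Our first carrier is the classical matrix--vector product.

\begin{lemma}\label{lem:base}
For every $m\ge1$ there is a carrier of order $m$, dimension $m^2+2m$ and density $1/(m+2)$ whose pencil is diagonal and has $v=1$.
\end{lemma}
\begin{proof}
Let $\Lambda(y)$ be the $m^2\times m^2$ diagonal matrix with entry $y_{il}$ at index $(i,l)$. Let $P_0$ be the $m\times m^2$ matrix with ones at the places $[i,(i,l)]$ and zeros elsewhere. Let $Q_0$ be the $m^2\times m$ matrix with ones at the places $[(i,l),l]$ and zeros elsewhere. Then $P_0\Lambda(y)Q_0=y$, and $P_0Q_0$ is the all-ones matrix. With blocks of sizes $m,m^2,m$, put
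\[
S=\begin{pmatrix}0&0&0\\0&\Lambda(y)&0\\0&0&0\end{pmatrix},\quad
G=\begin{pmatrix}I&0&0\\Q_0&I&0\\0&-P_0&I\end{pmatrix},\quad
G^{-1}=\begin{pmatrix}I&0&0\\-Q_0&I&0\\-P_0Q_0&P_0&I\end{pmatrix}.
\]
The lower left block of $G^{-1}SG$ is $y$. Take the first block as $\X$ and the third as $\Z$.
\end{proof}

In \cite{WJSX}, a few distinguished products determine the leading term, because almost every long index string contains them. The same fact lets us raise any positive density to nearly $1/4$.

\begin{lemma}\label{lem:amp}
Let $(S,G,\X,\Z)$ be a carrier of dimension $d$ and density $\rho$, and let $r\ge1$. Then
\[
S'=S^{(1)}+\dots+S^{(r)},
\]
indexed by $[d]^r$, is the pencil of a carrier of the same order with density $\frac14\bigl(1-(1-4\rho)^r\bigr)$. We have $u(S')\le r\,u(S)$ and $v(S')\le r\,v(S)$. If $S$ is diagonal, then so is $S'$.
\end{lemma}
\begin{proof}
Take $G'=G^{\otimes r}$, so that $\widehat{S'}=\sum_i\widehat S^{(i)}$. Call a letter \emph{special} if it lies in $\X\cup\Z$. Among the strings with an odd number of special letters, let $\X'$ consist of those whose first special letter is in $\X$, and $\Z'$ of those whose first special letter is in $\Z$. These sets are disjoint and have equal size. A uniformly random letter is special with probability $2\rho$. So a random string has an odd number of special letters with probability $\frac12(1-(1-4\rho)^r)$, which gives the density.

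Let $s\in\X'$ and $s'\in\Z'$. Since $s\ne s'$, the entry $\widehat{S'}[s',s]$ vanishes unless the strings differ in exactly one position $i$. In that case it equals $\widehat S[s'_i,s_i]$. By parity, $s_i$ and $s'_i$ are either both special or both not special. Hence $s$ and $s'$ have the same special positions. They differ at the first of these, so that position is $i$.

Group the strings of $\X'$ and $\Z'$ by their first special position and their letters in all other positions. We have shown that the submatrix on $\Z'\times\X'$ is block diagonal with respect to this grouping. Each block is the submatrix of $\widehat S$ on $\Z\times\X$, which is $I_b\otimes y$. The bounds on $u$ and $v$ follow from Observation~\ref{obs:uv}, and placements of a diagonal pencil are diagonal.
\end{proof}

These two lemmas already give constant density and cost $O(1/m)$, but the dimension is exponential in $m$ (Section~\ref{sec:ex}). The $j$-th Kronecker power of a fixed carrier has dimension polynomial in its order, but its density is exponentially small in $j$. Repairing this by Lemma~\ref{lem:amp} would take exponentially many copies on disjoint positions. We will let the copies overlap, so that $O(j^2)$ positions suffice.

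Fix $m_0=1600$. Apply Lemma~\ref{lem:base} with $m=m_0$, and then Lemma~\ref{lem:amp} with $r=m_0$. Since $0<(1-4/1602)^{1600}<1/5$, this gives a carrier $(D,G_0,\X_0,\Z_0)$ of order $m_0$, constant dimension $d_0$ and density $\rho_0$, where
\[
u(D)=1,\qquad v(D)\le m_0,\qquad \tfrac15\le\rho_0\le\tfrac14 .
\]
Let $\widehat F$ agree with $\widehat D$ on $\Z_0\times\X_0$ and vanish elsewhere. Put $F=G_0\widehat FG_0^{-1}$ and $E=D-F$. Thus $F$ is the wanted part of $D$ and $E$ is the rest. Fix an integer $\gamma\ge1$ with $v(E)\le2^\gamma$. It is an absolute constant.

The \emph{height} $h$ of a letter in $[d_0]$ is $-1$ on $\X_0$, $+1$ on $\Z_0$ and $0$ elsewhere. The height of a string is the sum of the heights of its letters. For a pencil indexed by $[d_0]^L$, a hat denotes conjugation by $G_0^{\otimes L}$. This conjugation commutes with placement.

\begin{lemma}\label{lem:trunc}
Let $j\ge1$ and $w=\lfloor j/\gamma\rfloor$. There is a pencil $T$ of order $m_0^j$, indexed by $[d_0]^j$, such that $u(T)\le4^j$, $v(T)\le4^jm_0^j$, and
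\[
\widehat T[s',s]=\widehat F^{\otimes j}[s',s]\qquad\text{whenever } h(s')-h(s)\ge2j-w .
\]
\end{lemma}
\begin{proof}
For $J\subseteq[j]$, let $T_J$ be the $j$-fold Kronecker product with factor $E$ in the positions of $J$ and factor $D$ in the others. Expanding $(D-E)^{\otimes j}$ gives $F^{\otimes j}=\sum_J(-1)^{|J|}T_J$. Define
\[
T=\sum_{|J|\le w}(-1)^{|J|}T_J .
\]
There are at most $2^j$ terms. Each has $u(T_J)\le2^{\gamma w}\le2^j$ and $v(T_J)\le2^jm_0^j$. This proves the two bounds.

In a nonzero entry of $\widehat D$, the height of the row exceeds that of the column by at most $2$. In a nonzero entry of $\widehat E$ the excess is at most $1$, because $\widehat E$ vanishes on $\Z_0\times\X_0$. Hence $\widehat{T_J}[s',s]\ne0$ implies $h(s')-h(s)\le2j-|J|$. So every omitted term vanishes at the entries in question.
\end{proof}

On $O(j^2)$ positions, the height of a random string fluctuates by $O(j)$. Lemma~\ref{lem:trunc} lets us use $w+1=\Omega(j)$ consecutive heights at once. This is what keeps the density constant in the next lemma.

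\begin{lemma}\label{lem:pack}
For every $j\ge1$ there is a carrier of order $m_0^j$, dimension $d_0^{8j^2}$ and density at least $1/(256\gamma)$, with $u\le20^j$ and $v\le20^jm_0^j$.
\end{lemma}
\begin{proof}
Arrange $L=8j^2$ positions in $j$ rows of length $8j$. A \emph{transversal} contains one position from each row and is ordered by rows. Let $r=\lceil\rho_0^{-j}/16\rceil\le5^j$. For transversals $\tau_1,\dots,\tau_r$ to be chosen below, put
\[
S=\sum_{k=1}^rT^{(\tau_k)},\qquad G=G_0^{\otimes L},
\]
with $T$ and $w$ as in Lemma~\ref{lem:trunc}. The bounds on $u$ and $v$ follow from Observation~\ref{obs:uv}.

A \emph{slot} is a pair $(k,\sigma)$, where $k\in[r]$ and $\sigma$ assigns letters to the positions outside $\tau_k$. Its \emph{inputs} are the strings that extend $\sigma$ by letters of $\X_0$. Its \emph{outputs} are the strings that extend $\sigma$ by letters of $\Z_0$. The slot is \emph{isolated} if, for every $k'\ne k$, the letters of $\sigma$ on $\tau_{k'}\setminus\tau_k$ include one outside $\X_0$ and one outside $\Z_0$.

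\smallskip
\textbf{Step 1: finding many isolated slots of similar height.}
Choose the transversals independently and uniformly. Fix $k$ and choose $\sigma$ uniformly. For $k'\ne k$, the transversals $\tau_k$ and $\tau_{k'}$ meet in each row independently with probability $1/(8j)$. So the probability that all letters on $\tau_{k'}\setminus\tau_k$ lie in $\X_0$ is
\[
\Bigl(\frac1{8j}+\Bigl(1-\frac1{8j}\Bigr)\rho_0\Bigr)^j
=\rho_0^j\Bigl(1+\frac{1/\rho_0-1}{8j}\Bigr)^j
\le\rho_0^j\,e^{1/2}\le2\rho_0^j .
\]
The same holds for $\Z_0$. Hence the slot fails to be isolated with probability at most $4(r-1)\rho_0^j\le1/4$.

The height $h(\sigma)$ has mean $0$ and variance $2\rho_0(L-j)\le4j^2$. By Chebyshev's inequality, $|h(\sigma)|\ge4j$ has probability at most $1/4$. There are $rd_0^{L-j}$ slots. So we can fix the transversals in such a way that at least $rd_0^{L-j}/2$ slots are isolated and satisfy $|h(\sigma)|<4j$.

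Since $w+1>j/\gamma$, the integers of absolute value less than $4j$ are covered by $8\gamma$ intervals of $w+1$ consecutive integers. Therefore, for some $a$, at least $rd_0^{L-j}/(16\gamma)$ isolated slots satisfy $a\le h(\sigma)\le a+w$. Call these slots \emph{selected}. Let $\X$ be the set of their inputs and $\Z$ the set of their outputs.

\smallskip
\textbf{Step 2: the density.}
Let $s$ be an input of an isolated slot $(k,\sigma)$. Then $k$ is the only index for which all letters of $s$ on $\tau_k$ lie in $\X_0$. So $s$ is an input of no other slot. The same argument applies to outputs. Each slot has $(\rho_0d_0)^j$ inputs and as many outputs, and hence
\[
\frac{|\X|}{d_0^L}=\frac{|\Z|}{d_0^L}\ge\frac{r\rho_0^j}{16\gamma}\ge\frac1{256\gamma}.
\]

\textbf{Step 3: the submatrix.}
Let $s\in\X$ and $s'\in\Z$. Then $h(s)\le a+w-j$ and $h(s')\ge a+j$. So $h(s')-h(s)\ge2j-w>0$, and in particular $\X$ and $\Z$ are disjoint. If $s$ and $s'$ agree outside a transversal, their restrictions to it have this same difference of heights. Lemma~\ref{lem:trunc} therefore gives
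\[
\widehat S[s',s]=\sum_{k=1}^r\bigl(\widehat F^{\otimes j}\bigr)^{(\tau_k)}[s',s].
\]
The $k$-th term vanishes unless $s$ is an input and $s'$ is an output of a common slot $(k,\sigma)$. By Step 2, such a slot must be both the selected slot of $s$ and the selected slot of $s'$. So the submatrix on $\Z\times\X$ is block diagonal, with one block for each selected slot. Each block is the submatrix of $\widehat F^{\otimes j}$, or equivalently of $\widehat D^{\otimes j}$, on $\Z_0^j\times\X_0^j$. By Observation~\ref{obs:prod}, it is a direct sum of copies of $y$.
\end{proof}

\begin{theorem}\label{thm:carrier}
There are positive integers $c_0$ and $j_0$ such that, for every $j\ge j_0$, there is a carrier with
\[
\rho\ge0.249,\qquad \kappa\le2^{-j},\qquad d\le2^{c_0j^2}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:amp} with $r=384\gamma+1$ to the carrier of Lemma~\ref{lem:pack}. Since $r$ is odd, the new density is an increasing function of the old one. So it is at least
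\[
\tfrac14\bigl(1-(1-\tfrac1{64\gamma})^{r}\bigr)\ge\tfrac14(1-e^{-6})>0.249 .
\]
The dimension is $d_0^{8rj^2}$, so we may take $c_0=\lceil8r\log d_0\rceil$. As $m_0=1600$, the cost is at most
\[
\frac{r^2\,400^j\,m_0^j}{0.249^2\,m_0^{2j}}\le17r^2\,4^{-j}.
\]
This is at most $2^{-j}$ for $j\ge j_0=\lceil\log(17r^2)\rceil$.
\end{proof}

\section{The Design of the Algorithm}\label{sec:alg}

Fix a carrier with parameters $m,b,d,\rho,\kappa$, and write $u=u(S)$ and $v=v(S)$. Applying one row of $S(y)$ to a vector takes at most $u$ reads of the vector and $v$ reads of $y$. In the classical product both numbers are $m$. Our bound on $u$ is much smaller than $m$, but our bound on $v$ is not, so one use of the carrier helps with only one operand. We therefore use it twice: once with $A$ in the role of $y$, and once with $B$ in that role. Each operand is then read at most $uv$ times where the classical product reads it $m^2$ times.

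Let $P$ consist of the rows $\Z$ of $G^{-1}$, and let $Q$ consist of the columns $\X$ of $G$. Index both sets by $[b]\times[m]$, so that $PS(y)Q=I_b\otimes y$. Write the $(p,q)$ entry of $S(y)$ as $S_{pq}(y)=\sum_{i,l}s_{pq}^{il}\,y_{il}$. Comparing coefficients gives
\begin{equation}\label{eq:carrier}
\sum_{p,q}P[(\beta,i),p]\;s_{pq}^{i_1l_1}\;Q[q,(\beta_2,l_2)]=
\begin{cases}1&\text{if }\beta=\beta_2,\ i=i_1,\ l_1=l_2,\\0&\text{otherwise.}\end{cases}
\end{equation}

We first multiply an $mb\times m^2$ tile $A$ by an $m^2\times mb$ tile $B$. Index the rows of $A$ by $(\alpha,i)\in[b]\times[m]$, the columns of $B$ by $(\beta,k)\in[b]\times[m]$, and the inner dimension by $(l,l')\in[m]^2$. For $q,q'\in[d]$ define $m\times m$ matrices by
\begin{equation}\label{eq:enc}
\begin{split}
\tilde A_{q'}[i,l]&=\sum_{\alpha,l'}Q[q',(\alpha,l')]\;A[(\alpha,i),(l,l')],\\
\tilde B_{q}[k,l']&=\sum_{\beta,l}Q[q,(\beta,l)]\;B[(l,l'),(\beta,k)].
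\end{split}
\end{equation}
For $p,p'\in[d]$ put
\begin{equation}\label{eq:mid}
\tilde C[p,p']=\sum_{q,q'}S_{pq}(\tilde A_{q'})\cdot S_{p'q'}(\tilde B_{q}).
\end{equation}

\begin{lemma}\label{lem:correct}
Over any ring,
\begin{equation}\label{eq:dec}
(AB)[(\alpha,i),(\beta,k)]=\sum_{p,p'}P[(\beta,i),p]\;P[(\alpha,k),p']\;\tilde C[p,p'].
\end{equation}
\end{lemma}
\begin{proof}
The right side is an integer combination of the products $A[(\alpha_1,i_1),(l_1,l_1')]\cdot B[(l_2,l_2'),(\beta_2,k_2)]$, with the factors in this order. The coefficient of such a product is
\[
\Bigl(\sum_{p,q}P[(\beta,i),p]\,s_{pq}^{i_1l_1}\,Q[q,(\beta_2,l_2)]\Bigr)
\Bigl(\sum_{p',q'}P[(\alpha,k),p']\,s_{p'q'}^{k_2l_2'}\,Q[q',(\alpha_1,l_1')]\Bigr).
\]
By \eqref{eq:carrier}, this is $1$ when $(\alpha_1,i_1)=(\alpha,i)$, $(\beta_2,k_2)=(\beta,k)$ and $(l_1,l_1')=(l_2,l_2')$. It is $0$ otherwise.
\end{proof}

Now let $A$ and $B$ be $N\times N$ matrices, where $m^2b$ divides $N$. Cut $A$ into $mb\times m^2$ tiles $A^{IH}$, cut $B$ into $m^2\times mb$ tiles $B^{HJ}$, and cut $C=AB$ into $mb\times mb$ tiles $C^{IJ}=\sum_HA^{IH}B^{HJ}$. Formula \eqref{eq:dec} is linear in $\tilde C$, so the sum over $H$ can be taken before decoding. This gives Algorithm~\ref{alg}, which is correct by Lemma~\ref{lem:correct}.

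\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Multiplication with a carrier}\label{alg}
\KwIn{$A,B\in R^{N\times N}$, where $m^2b$ divides $N$}
\tcp{Stage 1: encoding}
\ForEach{tile of $A$ and of $B$}{
compute each entry of \eqref{eq:enc} directly from the tile, and write it\;}
\tcp{Stage 2: bilinear phase}
\ForEach{$I,J$ and $p,p'\in[d]$}{
$z\leftarrow0$\;
\ForEach{$H$ and $q,q'$ such that the forms $S_{pq}$ and $S_{p'q'}$ are nonzero}{
$z\leftarrow z+S_{pq}(\tilde A^{IH}_{q'})\cdot S_{p'q'}(\tilde B^{HJ}_{q})$, evaluating both forms afresh\;}
write $z$ as $\tilde C^{IJ}[p,p']$\;}
\tcp{Stage 3: decoding}
\ForEach{$I,J$}{
compute each entry of $C^{IJ}$ directly from $\tilde C^{IJ}$ by \eqref{eq:dec}, and write it\;}
\end{algorithm}

\section{Complexity}\label{sec:cx}

\subsection{Arithmetic and IO Complexity}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg} runs with four words of fast memory. It makes $(1+1/\rho)^2N^2$ writes and at most $2\kappa N^3+3d^2N^2$ reads. Its total number of instructions is $O(\kappa N^3+d^2N^2)$.
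\end{lemma}
\begin{proof}
An integer linear form $f$ in stored words is evaluated with $|f|$ reads and as many additions or subtractions. This takes one word for the running sum and one for the word just read. Stage 2 also holds $z$ and the other factor, so four words suffice.

Stage 1 turns each tile of $m^3b$ entries into $m^2d$ entries. So it writes $2N^2/\rho$ words. The entries of $Q$ are $0$ or $\pm1$, so each of these words takes at most $mb=\rho d$ reads. The stage makes at most $2dN^2$ reads.

Stage 2 writes $d^2$ words for each tile of $C$, which is $N^2/\rho^2$ words in all. For each of them and each of the $N/m^2$ values of $H$, the number of reads is
\[
\sum_{q:\,S_{pq}\ne0}\ \sum_{q':\,S_{p'q'}\ne0}\bigl(|S_{pq}|+|S_{p'q'}|\bigr)\le2uv .
\]
The stage therefore makes at most $2uvN^3/(\rho m)^2=2\kappa N^3$ reads.

Stage 3 writes $N^2$ words, and each takes at most $d^2$ reads. Adding the three stages gives the numbers of reads and writes. There are $O(1)$ arithmetic operations per read or write, and $1/\rho\le d$. This gives the last claim.
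\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c_0,j_0$ from Theorem~\ref{thm:carrier} and put $c=1/(13c_0j_0)$. Let $\nu=n/\sqrt M$ and $\ell=\log\nu$, so that $\log K\le\ell$. If $\nu$ is below a constant, then $\Gamma=O(1)$ and the blocked classical algorithm suffices. So assume that $\nu\ge10^4$ and $\ell\ge4c_0j_0^2$.

\smallskip
\textbf{The carrier.} Put
\[
g=\min\Bigl\{\lfloor\log_{26}K\rfloor,\ \Bigl\lfloor\frac{\ell}{4c_0j_0^2}\Bigr\rfloor\Bigr\}\ge1,
\qquad
j=\Bigl\lfloor\sqrt{\frac{\ell}{4c_0g}}\Bigr\rfloor\ge j_0 .
\]
We use the $g$-th Kronecker power of the carrier of Theorem~\ref{thm:carrier}. By Observation~\ref{obs:prod}, its parameters satisfy
\[
\rho\ge0.249^g,\qquad\kappa\le2^{-gj},\qquad d\le2^{c_0gj^2}\le\nu^{1/4}.
\]
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $g\ge\log K/(10c_0j_0^2)$ and
\[
gj\ge\tfrac14\sqrt{g\ell/c_0}\ge c\sqrt{\ell\log K}.
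\]
Also $gj\le c_0gj^2\le\ell/4$. Hence
\begin{equation}\label{eq:gamma}
\kappa\le1/\Gamma\qquad\text{and}\qquad\Gamma\le\nu^{1/4}.
\end{equation}

\textbf{Blocking.} Let $\mu=\lfloor\sqrt{M/5}\rfloor=\Theta(\sqrt M)$. We run Algorithm~\ref{alg} over the ring $R^{\mu\times\mu}$. Fast memory holds its four words and a fifth block in which block products are formed classically. Let $N$ be the least multiple of $m^2b$ with $\mu N\ge n$. We have
\begin{equation}\label{eq:pad}
\mu m^2b\le\mu d^2\le\sqrt M\,\nu^{1/2}=n\nu^{-1/2},
\end{equation}
and so $\mu N\le1.01n$. The inputs are padded with zeros, which are generated in fast memory when needed and are never stored as inputs.

\smallskip
\textbf{Writes.} By Lemma~\ref{lem:count}, the number of elements of $R$ written is at most
\[
(1+0.249^{-g})^2(1.01n)^2\le1.0201\,(1+0.249^{-1})^{2g}\,n^2\le1.0201\cdot25.2^g\,n^2\le26^gn^2\le Kn^2 .
\]

\textbf{IO and arithmetic.} We have $N=\Theta(\nu)$. By Lemma~\ref{lem:count} and \eqref{eq:gamma}, the number of block instructions is
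\[
O(\kappa\nu^3+\nu^{5/2})=O(\nu^3/\Gamma).
\]
Each of them takes $O(M)$ IOs and $O(M^{3/2})$ arithmetic operations. So the IO complexity is $O(n^3/(\Gamma\sqrt M))$ and the arithmetic complexity is $O(n^3/\Gamma)$.
\end{proof}

Each tile is encoded independently of the others. The algorithm therefore also works when its operands become available gradually.

\begin{corollary}\label{cor:lu}
Let $M\ge5$ and $n\ge26\sqrt M$, and let $\Gamma$ be as in Theorem~\ref{thm:main} with $K=26$. Work over a field, with division allowed. The LU factorization of an $n\times n$ matrix with nonzero leading principal minors can be computed with $O(n^2)$ writes, IO complexity $O(n^3/(\Gamma\sqrt M))$ and arithmetic complexity $O(n^3/\Gamma)$.
\end{corollary}
\begin{proof}
Keep the notation of the last proof. A factorization or triangular solve with $t\times t$ matrices, $t\ge\mu$, can be done classically on $\mu\times\mu$ blocks. Each block of the result is accumulated in fast memory and written once. This takes $O(t^2)$ writes, $O(t^3/\sqrt M)$ reads and $O(t^3)$ operations. In particular it settles the case of bounded $\nu$.

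Otherwise let $t=\mu m^2b$, pad the matrix $A$ with an identity block to order $\mu N$, and cut it into $t\times t$ blocks. Process the blocks $(I,J)$ in increasing order of $\min(I,J)$, starting each round with the diagonal block. For block $(I,J)$, compute $\sum_{H<\min(I,J)}L_{IH}U_{HJ}$ by Stages 2 and 3 and subtract it from $A_{IJ}$. One classical factorization or triangular solve then gives the corresponding blocks of $L$ and $U$. Encode these once by Stage 1.

Altogether the three stages cost no more than in Theorem~\ref{thm:main}. The remaining steps take $O(n^2)$ writes, $O(n^2t/\sqrt M)$ reads and $O(n^2t)$ operations. By \eqref{eq:gamma} and \eqref{eq:pad}, $t\le n/\Gamma$, which completes the proof.
\end{proof}

\subsection{A Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $t=M+s$. For each entry of $\eta(AB)$, mark one write of it. At most $s$ writes remain unmarked. Cut the program into consecutive segments with $5t$ marked writes each. There are $\lfloor n^2/(5t)\rfloor\ge n^2/(10t)$ complete segments. It suffices to show that each makes at least $3n\sqrt t$ reads.

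Consider a complete segment with $r$ reads. Its \emph{sources} are the words in fast memory at its start, together with the words it reads that were already in slow memory at its start. Every word computed in the segment is a polynomial in the sources. Let $V$ be the span of the degree-one parts of the sources, so that $\dim V\le M+r$. Let $V^2$ be the span of the products of two elements of $V$.

The degree-two part of every word computed in the segment lies in $V^2+W_0+W_1$. Here $W_0$ is spanned by the entries of $\eta(AB)$ marked before the segment. The space $W_1$ is spanned by the degree-two parts of the words in fast memory at the start of the segment and of the words with unmarked writes. Thus $\dim W_1\le t$.

The entries of $\eta(AB)$ are linearly independent quadratic forms. So the span of the $5t$ entries marked in the segment meets $V^2+W_0$ in a space of dimension at least $4t$. Take $4t$ independent elements of this space and subtract suitable elements of $W_0$ from them. We obtain $4t$ independent forms in $V^2$, each of the shape
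\[
f_Z=\sum_{i,l,k}Z_{ik}A_{il}B_{lk}.
\]
Let the columns of these $4t$ matrices $Z$ span a space of dimension $a$, and let their rows span a space of dimension $a'$. Then $aa'\ge4t$.

Every partial derivative of an element of $V^2$ lies in $V$. So $V$ contains the forms $\sum_iZ_{ik}A_{il}$ for all $k,l$, and the forms $\sum_kZ_{ik}B_{lk}$ for all $i,l$. Hence
\[
M+r\ge\dim V\ge n(a+a')\ge4n\sqrt t .
\]
Since $M\le t\le n\sqrt t$, we get $r\ge3n\sqrt t$.
\end{proof}

\section{Example}\label{sec:ex}

Lemmas~\ref{lem:base} and~\ref{lem:amp} alone give a fully explicit algorithm. Its saving is smaller, but it already answers our question.

\textbf{Carrier:} Let $m\ge2$, and apply Lemma~\ref{lem:amp} with $r=2(m+2)$ to the carrier of Lemma~\ref{lem:base}. An index $p$ is now a string $(p_1,\dots,p_r)$. Each letter is either a cell $(i,l)$ of an $m\times m$ matrix or one of $2m$ special letters. The pencil is diagonal, with
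\[
S_{pp}(y)=y[p_1]+\dots+y[p_r],
\]
where special letters contribute $0$. The parameters are
\[
d=(m^2+2m)^{2(m+2)},\qquad\rho\ge\tfrac14(1-e^{-8})>0.249,\qquad\kappa\le\frac{33(m+2)}{m^2}.
\]

\textbf{Bilinear phase:} Stage 2 becomes
\[
\tilde C^{IJ}[p,p']=\sum_H\Bigl(\sum_{k=1}^r\tilde A^{IH}_{p'}[p_k]\Bigr)\Bigl(\sum_{k=1}^r\tilde B^{HJ}_{p}[p'_k]\Bigr).
\]
Each value of $H$ covers $m^2$ indices of the inner dimension. For these indices, the classical algorithm spends $m^2$ multiplications and $2m^2$ reads per entry of $C$. Here one multiplication and at most $4(m+2)$ reads are spent per entry of $\tilde C$, and $\tilde C$ is only about $16$ times as large as $C$.

\textbf{Complexity:} Choose the largest $m$ with $d\le n^{1/4}$, so that $m=\Theta(\log n/\log\log n)$. Padding increases the order of the matrices by at most $d^2\le\sqrt n$. By Lemma~\ref{lem:count}, for large $n$ the algorithm uses four words of fast memory, at most $26n^2$ writes, and $O(n^3\log\log n/\log n)$ reads and arithmetic operations.

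\end{document}
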